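# On the Sensitivity of Reactive Power and Storage Control on Microgrids to Forecast Errors

Claude

*Autonomous unpublished manuscript*

## SUMMARY

This paper determines how strongly the optimal reactive power and battery schedule of a microgrid can react to a forecast error. We use the linearized model of Cortés and Martínez, which has a common line impedance angle $\theta\in(0,\pi/2)$, voltage limits, ideal batteries with rate and capacity limits, and unconstrained reactive power. We give an explicit number $p_\theta>2$ such that the schedule is Lipschitz in $\ell^p$ on every microgrid, uniformly in the horizon $T$, if and only if $p_\theta/(p_\theta-1)\le p\le p_\theta$. In the maximum norm the error gain is $O(T^{1/p_\theta})$, and radial feeders come arbitrarily close to this exponent. With $n$ batteries, the schedule is Hölder continuous in the maximum norm, uniformly in $T$, with exponent $(1-1/p_\theta)^n$. The base of this exponential is optimal. Constants may depend on the microgrid.

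KEY WORDS: Microgrid control, battery control, voltage constraints, sensitivity analysis, MPC

## 1. INTRODUCTION

A predictive microgrid controller plans from forecasts of generation, load and price, and then applies the first step of its plan. Batteries couple all the time slots, so this first step may depend on the entire forecast. If the forecast is slightly wrong at every slot, is the applied control only slightly wrong, however long the horizon is?

We study this question for the problem of Cortés and Martínez [1], who add storage to the voltage-constrained reactive power model of [2, 3]. The work [1] computes the optimizer by a distributed algorithm, but does not examine how it depends on the forecast.

Sensitivity has a large literature in optimal control. For state-constrained problems with smooth data, Dontchev and Hager [4] prove Lipschitz stability in $L^2$. Their $L^\infty$ estimate is weaker, unless the constraints satisfy an additional regularity assumption. The paper [5] proves exponential decay of sensitivity under uniform second-order and constraint qualification conditions, and [6] converts summable perturbation bounds for the first control action into regret bounds for MPC. The hypotheses of these results are not part of the model in [1]. In power systems, [7] studies the worst-case sensitivity of single-period DC optimal power flow, and [8] identifies forecast horizons for a single store. To our knowledge, the norms in which networked storage schedules are stable uniformly in the horizon have not been determined.

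Here, we show that the answer to the question is negative, and that the worst case is governed by the impedance angle. We find the exact range of $\ell^p$ norms with a horizon-independent gain, and the exact worst-case growth exponent outside that range. We also prove a horizon-independent Hölder estimate in the maximum norm, and determine the exponential rate at which its exponent must decay with the number of batteries. The upper bounds are global and require no assumption on the active constraints. The lower bounds show that summable perturbation bounds of the type used in [6] can fail for this problem, even with bounded forecasts.

Our upper bounds use the Stroock–Varopoulos inequality and its reverse, due to Liskevich and Semenov [9]. The constant that defines $p_\theta$ comes from those inequalities. Our contribution is to show that it controls the scheduling problem, and that time-invariant radial feeders with small batteries come arbitrarily close to the resulting limit. Stability on an interval around $p=2$ is analogous to the theorem of Meyers [10] for elliptic equations.

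Section 2 states the problem and Section 3 gives the main results. Section 4 describes the worst-case feeders. Sections 5 and 6 contain a discussion and conclusions. The proofs are in the appendices.

**Short List of Notations.**

- $\tau=\{1,\dots,T\}$: time slots
- $\mathcal G$: the $n$ nodes with an inverter and a battery
- $d(t)$, $c(t)$: forecast net generation and price
- $v(t)$, $x(t)$: charging rates and stored energies
- $P(t)$, $Q(t)$: net active and reactive injections
- $w(t)$: scaled deviations of the squared voltage magnitudes
- $\pi(t)$, $\lambda(t)$, $\mu(t)$: nodal prices, voltage multipliers and storage multipliers

### 1.1. Preliminary notation

The norm $\|\cdot\|_p$ of a trajectory is taken over all nodes and slots. We write $y^{\langle a\rangle}=|y|^a\operatorname{sgn}y$, entrywise for vectors, and $[y]_+=\max\{y,0\}$. The indicator vector of a set $S$ is $\mathbf 1_S$. The normal cone to a convex set $X$ at $y$ is $\mathcal N_X(y)$, which is empty if $y\notin X$. The letter $C$ denotes positive constants that may depend on the microgrid and on $p$, but not on $T$ or the forecasts.

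### 1.2. Notions of graph theory

A *grounded Laplacian* is a symmetric matrix $\Lambda$ with nonpositive off-diagonal entries and nonnegative row sums. It satisfies
$$a^\top\Lambda b=\sum_{l<h}|\Lambda_{lh}|(a_l-a_h)(b_l-b_h)+\sum_l(\Lambda\mathbf 1)_l\,a_lb_l. \tag{1}$$

Let $L$ be a positive definite grounded Laplacian. Its inverse is entrywise nonnegative. For a set of nodes $S$, define the symmetric matrix $L_S$ by
$$a^\top L_Sa=\min\{u^\top Lu : u=a\text{ on }S\}.$$
The minimizer is the unique $u$ with $u=a$ on $S$ and $Lu=0$ off $S$, and $L_Sa=Lu$. Thus $L_S$ is the Kron reduction of $L$ onto $S$, padded with zeros. It is again a grounded Laplacian [11], and $0\preceq L_S\preceq L$ in the semidefinite order.

## 2. PROBLEM STATEMENT

### 2.1. Mathematical model of a microgrid

The network is connected and has one connection point, held at a voltage of magnitude $U_0$. We use the linearized power flow of [1] throughout.

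***Assumption 2.1*** (Common impedance angle)
Every line has impedance $|z_e|e^{j\theta}$, with the same $\theta\in(0,\pi/2)$.

Form the Laplacian with weights $1/|z_e|$, ground the connection point, and eliminate the load-only nodes by Kron reduction. The result is a positive definite grounded Laplacian $L$ on $\mathcal G$, and $W=L^{-1}$ is the matrix of that name in [1]. In the notation of [1], set
$$d=p_{\mathrm{in},G}-p_{\mathrm{load},G}-W^{-1}Fp_{\mathrm{load},L},\qquad Q=q_{\mathrm{in},G}-q_{\mathrm{load},G}-W^{-1}Fq_{\mathrm{load},L},$$
and $w=\frac12U_0^2(w_G-\mathbf 1)$. The model then reads
$$P(t)=d(t)-v(t),\qquad w(t)=W\big(\cos\theta\,P(t)+\sin\theta\,Q(t)\big).$$
The voltage limits are $w(t)\in\mathcal B=[w_{\min},w_{\max}]^n$, with $w_{\min}<w_{\max}$.

### 2.2. Mathematical model of a battery

The stored energy evolves as $x_l(t)=x_l(t-1)+v_l(t)$. Battery $l$ has capacity $\beta_l>0$, rate limits $V^l_{\rm dis}<0<V^l_{\rm ch}$, and initial charge $x_l(0)\in[0,\beta_l]$. A *microgrid* consists of the network, the voltage limits and these battery data. None of them depends on $T$.

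### 2.3. The FORECAST SENSITIVITY PROBLEM

After scaling the cost and the price and dropping constant terms, the linearized control problem of [1] is
$$\begin{aligned}\min_{v,Q}\ &\sum_{t\in\tau}\Big(\tfrac12P(t)^\top WP(t)+\tfrac12Q(t)^\top WQ(t)+c(t)\mathbf 1^\top v(t)\Big)\\ \text{s.t. }\ &w(t)\in\mathcal B,\quad v_l(t)\in[V^l_{\rm dis},V^l_{\rm ch}],\quad x_l(t)\in[0,\beta_l],\qquad l\in\mathcal G,\ t\in\tau .\end{aligned}\tag{2}$$
It is strictly convex, and it is always feasible because $Q$ is unconstrained. Hence every forecast $(d,c)$ has a unique optimizer.

Let $\Delta$ denote the difference between two forecasts, or between the corresponding optimal quantities. Define
$$\mathrm{err}_p=\|\Delta d\|_p+\|\Delta c\|_p,\qquad \mathrm{dev}_p=\|\Delta v\|_p+\|\Delta Q\|_p,\qquad \Gamma_p(T)=\sup\frac{\mathrm{dev}_p}{\mathrm{err}_p},$$
where the supremum is over pairs of distinct forecasts of length $T$. We ask how $\Gamma_p(T)$ grows, and which bounds on $\mathrm{dev}_\infty$ hold for all $T$ at once.

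## 3. SHARP SENSITIVITY BOUNDS

For $\pi\in\mathbb R^n$, let $w(\pi)$ be the projection of $\cos\theta\,\pi$ onto $\mathcal B$ in the inner product defined by $L$. Put $\lambda(\pi)=L(\cos\theta\,\pi-w(\pi))$. Equivalently, $\lambda(\pi)$ is the unique solution of
$$\lambda\in\mathcal N_{\mathcal B}(\cos\theta\,\pi-W\lambda).\tag{3}$$

***Lemma 3.1*** (Optimality conditions)
The pair $(v,Q)$ solves (2) if and only if there are $\pi(t),\mu(t)\in\mathbb R^n$, with $\mu(T+1)=0$, such that for all $l$ and $t$,
$$d(t)-v(t)=L\pi(t)-\cos\theta\,\lambda(\pi(t)),\qquad Q(t)=-\sin\theta\,\lambda(\pi(t)),\tag{4}$$
$$\pi_l(t)-c(t)-\mu_l(t)\in\mathcal N_{[V^l_{\rm dis},V^l_{\rm ch}]}(v_l(t)),\qquad \mu_l(t)-\mu_l(t+1)\in\mathcal N_{[0,\beta_l]}(x_l(t)).\tag{5}$$
Moreover, for any $\pi,\pi'\in\mathbb R^n$ there is a convex combination $\bar L$ of the matrices $L_S$ such that $\lambda(\pi')-\lambda(\pi)=\cos\theta\,\bar L(\pi'-\pi)$.

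Active power therefore responds to nodal prices through the matrices
$$A_S=L-\cos^2\theta\,L_S,\qquad \sin^2\theta\,L\preceq A_S\preceq L,\tag{6}$$
where $S$ is the set of nodes at a voltage limit. In circuit terms, binding voltage limits add *negative* conductances to the network.

***Definition 3.1*** (Critical exponent)
For $0\le\gamma<1$ and $\xi\ge1$, let
$$K(\gamma,\xi)=\frac{(1+\xi^{1-\gamma})(1+\xi^{1+\gamma})}{(1-\gamma^2)(1+\xi)^2},$$
$$K(\gamma)=\sup_{\xi\ge1}K(\gamma,\xi)=\frac1{1-\gamma^2}\Big(1+\sup_{y\ge0}\frac{\sinh^2\gamma y}{\cosh^2y}\Big).$$
Define $\gamma_\theta\in(0,1)$ by $K(\gamma_\theta)\cos^2\theta=1$, and set $p_\theta=2/(1-\gamma_\theta)$.

The last expression for $K$ follows from $\xi=e^{2y}$. The supremum in it is an even convex function of $\gamma\in(-1,1)$ with values in $[0,1]$. Thus $K$ increases continuously and strictly from $1$ to $\infty$, and $\gamma_\theta$ is well defined.

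***Theorem 3.1*** (Growth of the error gain)
Let Assumption 2.1 hold, let $p\in[1,\infty]$, and put
$$\kappa=\tfrac12\big[\,|1-2/p|-\gamma_\theta\big]_+ .$$

i) Every microgrid satisfies $\Gamma_p(T)\le CT^\kappa$.

ii) If $0<\varepsilon<\kappa$, some radial microgrid with angle $\theta$ satisfies $\Gamma_p(T)\ge T^{\kappa-\varepsilon}$ for all large $T$. The forecasts can be taken uniformly bounded, with zero price. For $p>2$, the bound holds with $\|\Delta v(1)\|_\infty$ in place of $\mathrm{dev}_p$.

In particular, $\Gamma_p$ is bounded on every microgrid with angle $\theta$ if and only if $p_\theta/(p_\theta-1)\le p\le p_\theta$.

Although the maximum-norm gain can be unbounded, finite battery capacities enforce a weaker form of continuity.

***Theorem 3.2*** (Continuity uniformly in the horizon)
Let Assumption 2.1 hold.

i) Every microgrid with $n$ batteries satisfies, for all $T$ and whenever $\mathrm{err}_\infty\le1$,
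$$\mathrm{dev}_\infty\le C\,(\mathrm{err}_\infty)^{(1-1/p_\theta)^n}.$$

ii) For each $\alpha\in(0,1/p_\theta)$ there is $n_0$ with the following property. For every $n>n_0$, some radial microgrid with angle $\theta$ and $n$ batteries admits a sequence of uniformly bounded forecast pairs, of growing lengths, such that $0<\mathrm{err}_\infty\to0$ and
$$\|\Delta v(1)\|_\infty\ge C^{-1}(\mathrm{err}_\infty)^{(1-\alpha)^{n-n_0}}.$$

Consequently, if $h_n$ is the supremum of the exponents for which the estimate in i) holds on every microgrid with angle $\theta$ and $n$ batteries, then $h_n^{1/n}\to1-1/p_\theta$.

The voltage limits are necessary for both effects.

***Proposition 3.1*** (No voltage limits)
If the constraint $w(t)\in\mathcal B$ is removed from (2), then $\Gamma_p(T)\le C$ for all $p\in[1,\infty]$.

Appendix A proves the lemmas. Appendix B proves the upper bounds, and Appendix C the lower bounds.

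## 4. AMPLIFICATION ON RADIAL FEEDERS

The mechanism is visible on a path of three nodes with unit lines and a negligible coupling to the connection point. Suppose both end voltages are at a limit and the third battery is at a rate limit. If the first two prices change by $0$ and $1$, the third changes by $1+\zeta$, where $\zeta$ minimizes $\zeta^2-\frac12\cos^2\theta\,(1+\zeta)^2$. This gives $1+\zeta=2/(2-\cos^2\theta)>1$. We optimize this overshoot and use the batteries to feed it back into the same network many times.

From here on, the examples have
$$\mathcal B=[-1,1]^n,\qquad V^l_{\rm ch}=-V^l_{\rm dis}=1,\qquad\beta_l=6,\qquad x_l(0)=3,\qquad c\equiv0.\tag{7}$$

### 4.1. Prescribing the active constraints

***Definition 4.1*** (Pattern)
A *pattern* is a sequence of *steps* $(F_k,S_k,R_k)$, $1\le k\le\bar k$, of subsets of $\mathcal G$, with $F_k\cap S_k=\emptyset$ and $R_{\bar k}=\mathcal G$. Node $l$ is *free* at step $k$ if $l\in F_k$, and is *reset* there if $l\in R_k$. Cutting the sequence after each reset of $l$ gives the *periods* of $l$. The steps of one period at which $l$ is free form a *cell* of $l$.

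Given $f(1),\dots,f(\bar k)\in\mathbb R^n$, let $\psi$ minimize
$$\sum_k\Big(\tfrac12\psi(k)^\top A_{S_k}\psi(k)-f(k)^\top\psi(k)\Big)\tag{8}$$
subject to each $\psi_l$ being constant on each cell of $l$. Put $g(k)=f(k)-A_{S_k}\psi(k)$. By stationarity, $g_l$ vanishes at the steps where $l$ is not free and sums to zero on each cell.

***Lemma 4.1*** (Realization of patterns)
Under (7) there is $\varepsilon_0>0$, depending only on the microgrid, with the following property. For every pattern and every $T\ge14\bar k$, there is a forecast $d$ with $\|d\|_\infty\le C$ such that, if
$$\|\psi\|_\infty\le\varepsilon_0\quad\text{and}\quad\sum_{k\in\text{cell}}|g_l(k)|\le\tfrac12\ \text{ for every cell of every }l,\tag{9}$$
then adding $f(k)$ to $d$ at slots $14k-13$ and $14k-12$, for all $k$, changes the optimal $v$ by $g(k)$ at those slots and by zero elsewhere.

### 4.2. An amplifying module

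Fix a rational $q>1$ and integers $N>m\ge0$ and $M\ge1$.

***Definition 4.2*** (Feeder)
The *path nodes* are the $2N+5$ points $0,\pm1,\pm q,\dots,\pm q^{N+1}$ of the real line. Consecutive points are joined by a line whose impedance magnitude is their distance. The point $0$ is the *hub*. It is joined to the connection point by a line of magnitude $M^2$, and to further leaf nodes, called *registers*, by lines of magnitude $1$. The set $\mathcal G$ consists of the path nodes and the registers.

For $k\ge0$, assign the weight $q^{-k}$ to each of the two intervals
$$I_k^\pm=\big(\pm[-q^k,q^{k+m}]\big)\cap[-q^N,q^N].$$
Only finitely many distinct intervals $I$ occur, and each has a rational total weight $\omega_I$. Choose an integer $\nu\ge1$ such that all the $\nu\omega_I$ are integers.

***Definition 4.3*** (Module)
Given distinct *output* and *input* registers, a module is the following list of steps:

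1. $M$ steps with $F=\{\text{output},q^N\}$ and $S=\emptyset$;
2. for each $I$, $\nu\omega_I$ steps in which $F$ is the set of path nodes in $I$ and $S$ consists of the two endpoints of $qI$;
3. $M^3$ steps with $F=\{\text{hub}\}$ and $S=\emptyset$;
4. $M$ steps with $F=\{\text{input},1\}$ and $S=\emptyset$.

In a module of *size* $s$, every step is repeated $s$ times. The path nodes are reset at the last step, and only there.

Fix the cell values of the output and input registers at $a$ and $b$. Minimize $\sum_k\psi(k)^\top A_{S_k}\psi(k)$ over all the other variables of a module of size $s$. The result is $sB(a,b)$, where
$$B(a,b)=B_{11}a^2-2B_{12}ab+B_{22}b^2$$
is positive semidefinite. A register that is not free takes the value of the hub and contributes nothing. Hence $B$ depends neither on the number of registers nor on which two are used.

***Lemma 4.2*** (Gain of a module)
For every $\alpha\in(0,1/p_\theta)$ there are $q,m,N,M$ and an integer $r\ge2$ such that
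$$B_{11}>0,\qquad B_{12}\ge r^\alpha\,(B_{11}+B_{22}/r).\tag{10}$$

Appendix C uses (10) to trade a factor $r$ in duration for a factor $r^\alpha$ in amplitude. A chain of modules proves Theorem 3.1 ii). For an error of fixed size, battery capacity limits the length of the chain. However, one additional register can collect the outputs of many chains and drive another chain, and repeating this proves Theorem 3.2 ii).

## 5. DISCUSSION

Definition 3.1 gives the following rounded values.

| $\theta$ | $R/X$ | Stable range of $p$ | Maximum-norm exponent $1/p_\theta$ |
|---|---|---|---|
| $30^\circ$ | 1.73 | $[1.40,\ 3.5]$ | 0.29 |
| $45^\circ$ | 1 | $[1.23,\ 5.4]$ | 0.19 |
| $60^\circ$ | 0.58 | $[1.11,\ 10]$ | 0.10 |

The standard $\ell^2$ estimate yields $\Gamma_\infty(T)=O(T^{1/2})$. Theorem 3.1 improves this exponent at every angle, and shows that $1/2$ is approached as the lines become resistive.

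The angle can also be changed through the cost. Multiply $Q^\top WQ$ in (2) by $\omega>0$. After rescaling $Q$ and $\mathcal B$, this is problem (2) with $\tan\theta$ replaced by $\tan\theta/\sqrt\omega$. A smaller weight on reactive losses therefore widens the stable range.

The lower bounds are worst-case statements. They use widely spread impedances, designed forecasts and long horizons, and we make no claim about typical feeders. The unit voltage band in (7) is only a normalization, since scaling all impedances rescales it.

## 6. CONCLUSIONS AND FUTURE WORK

In the linearized model of [1], voltage limits allow batteries to concentrate small forecast errors into a much larger error in the applied control. A single number $p_\theta$ determines the stable norms, the worst growth with the horizon, and the worst loss of Hölder continuity per battery.

We have not determined the best exponents for a given network, or whether the gain can be unbounded without rate limits. Unequal impedance angles, inverter limits and the nonlinear power flow equations also remain open.

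## APPENDIX

## A. AUXILIARY RESULTS

*Proof of Lemma 3.1.*
The constraints are affine, so the KKT conditions are necessary and sufficient. Let $\lambda(t)\in\mathcal N_{\mathcal B}(w(t))$ be the voltage multiplier. Stationarity in $Q$ gives $Q=-\sin\theta\,\lambda$. Put $\pi=W(P+\cos\theta\,\lambda)$. Then $w=\cos\theta\,\pi-W\lambda$, so these relations are equivalent to (3) and (4). Stationarity in $v$ is (5), where $\mu_l(t)$ is the sum of the signed capacity multipliers over the slots $t,\dots,T$.

Suppose that $w(\pi)$ and $w(\pi')$ lie in the relative interior of the same face of $\mathcal B$, with active set $S$. Then $u=\cos\theta\,\Delta\pi-\Delta w$ equals $\cos\theta\,\Delta\pi$ on $S$, and $Lu=\Delta\lambda$ vanishes off $S$. Hence $\Delta\lambda=\cos\theta\,L_S\Delta\pi$.

By (3), the set of $\pi$ associated with a given face is convex. These finitely many sets divide any segment into intervals. Summing over the intervals and using continuity of the projection proves the last claim. □

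The next proof reproduces, for completeness, the two-sided inequality of [9].

***Lemma A.1*** (Coercivity in $\ell^p$)
If $\gamma=|1-2/p|\le\gamma_\theta$, there is $\delta>0$ such that
$$(\psi^{\langle p-1\rangle})^\top A\psi\ge2\delta\|\psi\|_p^p$$
for all $\psi\in\mathbb R^n$ and all convex combinations $A$ of the $A_S$.

*Proof.*
For $p=2$ use (6). Let $p\ne2$. For real $a,b$, put
$$D_1=(a-b)(a^{\langle p-1\rangle}-b^{\langle p-1\rangle})=(p-1)(a-b)\int_b^a|y|^{p-2}dy,$$
$$D_2=(1-\gamma^2)(a^{\langle p/2\rangle}-b^{\langle p/2\rangle})^2=(p-1)\Big(\int_b^a|y|^{p/2-1}dy\Big)^2.$$
Cauchy–Schwarz gives $D_2\le D_1$, strictly if $a\ne b$. If $ab\ge0$, the arithmetic–geometric mean inequality gives $D_1\le D_2/(1-\gamma^2)=K(\gamma,1)D_2$. If $ab<0$ and $|a|\ge|b|$, then $D_1=K(\gamma,|a/b|^{p/2})D_2$. Thus $D_1\le K(\gamma)D_2$ in all cases.

Let $\psi\ne0$ and $u=\sqrt{1-\gamma^2}\,\psi^{\langle p/2\rangle}$. Apply these inequalities term by term in (1), taking $b=0$ in the second sum:
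$$(\psi^{\langle p-1\rangle})^\top L_S\psi\le K(\gamma)\,u^\top L_Su\le K(\gamma)\,u^\top Lu<K(\gamma)\,(\psi^{\langle p-1\rangle})^\top L\psi .$$
The last inequality is strict because $\psi^\top L\psi>0$, so some term in (1) is nonzero. Since $K(\gamma)\cos^2\theta\le1$, we obtain $(\psi^{\langle p-1\rangle})^\top A_S\psi>0$. Homogeneity and compactness give one $\delta$ for the finitely many sets $S$, and the bound passes to convex combinations. □

*Proof of Lemma 4.1.*
Fix $\varepsilon\in(0,\frac14]$ with $\varepsilon\|W\mathbf 1\|_\infty\le\frac14$. Step $k$ occupies 14 slots, of which the first two are its *working slots*. We construct $(v,\pi,\mu)$ satisfying (5), and then define $d$ by (4).

In the working slots, set $\mu=0$ and $\lambda=\varepsilon\mathbf 1_{S_k}$, and let
$$(v_l,\pi_l)=\begin{cases}(0,0),&l\in F_k,\\ \big(1,\ (1+(W\lambda)_l)/\cos\theta\big),&l\in S_k,\\ (1,\varepsilon),&\text{otherwise.}\end{cases}$$
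The vector $\cos\theta\,\pi-W\lambda$ equals $1$ on $S_k$ and lies in $(-1,1)$ elsewhere. Thus (3) holds with strict complementarity. It follows that there is $\varepsilon_0\in(0,\varepsilon/2]$, valid for all the finitely many pairs $(F,S)$, such that
$$\lambda(\pi+\psi)=\lambda+\cos\theta\,L_{S_k}\psi\qquad\text{whenever }\|\psi\|_\infty\le\varepsilon_0.\tag{11}$$

After the working slots, $x_l\in\{3,5\}$. In the other twelve slots take $v_l=\pm1$ and $\pi_l=2\varepsilon v_l$, as follows.

- If $l\notin R_k$, the battery stays in $[3,5]$ and ends at $3$, with $\mu_l=0$.
- If $l\in R_k$, it climbs to $6$, descends to $0$ and climbs to $3$. If two slots remain, it moves up and down once. Set $\mu_l=-\varepsilon$ in the six slots of the descent and $\mu_l=0$ otherwise.

After slot $14\bar k$ set $v=\pi=\mu=0$. Then (5) holds, and $|\pi_l-\mu_l|\ge\varepsilon$ wherever $|v_l|=1$. The resulting $d(t)$ range over a finite set independent of the pattern.

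Now add $\psi(k)$ to $\pi$ and $g(k)$ to $v$ in the working slots of step $k$. By (11), this changes $d$ in (4) by $f(k)$. Each period of $l$ contains exactly one slot with nominal charge $x_l=6$. Add the value of $\psi_l$ on that period's cell, or zero if the cell is empty, to $\mu_l$. Do so from just after the previous such slot, or from slot 1, through the present one.

It remains to check (5).

- At a free working slot, $\pi_l-\mu_l$ is still zero and $|v_l|\le\frac12$.
- At a saturated slot, $v_l$ is unchanged and $\pi_l-\mu_l$ changes by at most $2\varepsilon_0\le\varepsilon$.
- The jumps of $\mu_l$ change only where the nominal charge is $6$. There they equal $\varepsilon$ and change by at most $\varepsilon$.
- By (9), $x_l$ changes by at most $1$. Since $g_l$ sums to zero on each cell, $x_l$ is unchanged in the last twelve slots of each resetting step. At all other times its nominal value is in $[3,5]$.

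Lemma 3.1 shows that the perturbed schedule is optimal. □

*Proof of Lemma 4.2.*
Choose $\gamma$ with $\gamma_\theta<\gamma<1-2\alpha$. Then $K(\gamma,\xi)\cos^2\theta>1$ on an interval of values of $\xi$. We can therefore choose a rational $q>1$ close to $1$, and $\xi=q^m$, such that
$$\chi\,q^{-\gamma}K(\gamma,\xi)\ge1,\qquad\text{where }\ \chi=\frac{\cos^2\theta}{\cos^2\theta+q\sin^2\theta}<1.\tag{12}$$

*Step 1: the limit $M\to\infty$.* Regard the cell values $\psi_y$ of the path nodes as a piecewise linear function on $[-q^N,q^N]$. Let $\sigma_e$ be its slope on the line $e$, and let $\langle\sigma\rangle_I$ be its mean slope on $I$. We first eliminate the non-free variables in each step.

In a step of type 2, $\psi^\top L_S\psi$ tends to the squared increment across $qI$ divided by $q|I|$. The elimination commutes with this limit. Indeed, by (6), the limiting non-free block dominates a positive multiple of a proper principal submatrix of a connected Laplacian, so it is positive definite.

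The two lines of $qI\setminus I$ have total length $(q-1)|I|$. Writing $\zeta$ for their total increment, the limiting form is
$$\begin{aligned}\mathcal E_I&=\sum_{e\subset I}|e|\sigma_e^2+\min_\zeta\Big(\frac{\zeta^2}{(q-1)|I|}-\cos^2\theta\,\frac{(|I|\langle\sigma\rangle_I+\zeta)^2}{q|I|}\Big)\\&=\sum_{e\subset I}|e|\sigma_e^2-\chi|I|\langle\sigma\rangle_I^2\ \ge\ (1-\chi)\sum_{e\subset I}|e|\sigma_e^2.\end{aligned}\tag{13}$$

A step of type 3 contributes $M^{-2}\psi_0^2$. A step linking a register of value $a$ to the path node $y>0$ contributes $(a-\psi_y)^2/(1+y)$, plus a quadratic form with coefficients $O(M^{-2})$. With $\mathcal E=\sum_I\omega_I\mathcal E_I$, the total is
$$\nu\mathcal E+M\Big(\psi_0^2+\frac{(b-\psi_1)^2}2+\frac{(a-\psi_{q^N})^2}{1+q^N}\Big)+o(1),$$
where $o(1)$ is a quadratic form whose coefficients tend to zero.

The form $\mathcal E+\psi_0^2$ is positive definite. For fixed $(a,b)$ the minimizers therefore stay bounded, and the bracket tends to zero along them. Hence $B\to\nu B^\infty$, where
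$$B^\infty(a,b)=\min\{\mathcal E:\ \psi_0=0,\ \psi_1=b,\ \psi_{q^N}=a\}.$$
It suffices to prove (10) for $B^\infty$ with strict inequalities.

*Step 2: the gain without a load.* Minimize $\mathcal E$ subject only to $\psi_0=0$ and $\psi_1=1$. The minimizer has $\psi_{q^N}=B^\infty_{12}/B^\infty_{11}$. Its slope on $[0,1]$ is $1$, and on every other line stationarity gives
$$\sigma_e=\chi(\Pi\sigma)_e,\qquad(\Pi\sigma)_e=\frac{\sum_{I\supset e}\omega_I\langle\sigma\rangle_I}{\sum_{I\supset e}\omega_I}.$$
The matrix $\Pi$ is stochastic and $\chi<1$. By considering a negative minimum, we obtain a comparison principle: if $u\ge0$ on some lines and $u\ge\chi\Pi u$ on all the others, then $u\ge0$ everywhere. In particular, $\sigma\ge0$.

Every line in $[-\xi,\xi]$ lies in $I_0^+$ or $I_0^-$, and both intervals contain $[0,1]$. Since $\sum_I\omega_I=2q/(q-1)$, these lines satisfy
$$\sigma_e\ge\sigma_*:=\frac{\chi(q-1)}{2q(1+\xi)},$$
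which is independent of $N$.

Let $\phi_e$ be the mean of $|y|^{-\gamma}$ on $e$, so that $\phi_e\le1/(1-\gamma)$. Truncation to $[-q^N,q^N]$ removes only the smallest values of $|y|^{-\gamma}$. Therefore
$$\langle\phi\rangle_{I_k^\pm}\ge q^{-\gamma k}\frac{1+\xi^{1-\gamma}}{(1-\gamma)(1+\xi)}.$$
For $m<i\le N$, the line $e=[q^{i-1},q^i]$ lies in $I_k^+$ exactly when $k\ge i-m$, and in $I_k^-$ exactly when $k\ge i$. Summing the geometric series gives
$$(\Pi\phi)_e\ge q^{-\gamma i}\,\frac{(1+\xi^{1-\gamma})(1+\xi^{1+\gamma})}{(1-\gamma)(1+\xi)^2}\cdot\frac{1-q^{-1}}{1-q^{-1-\gamma}}\ge q^{-\gamma i}K(\gamma,\xi).$$
Here we used $1-q^{-1-\gamma}\le(1+\gamma)(1-q^{-1})$.

As $\phi_e\le q^{-\gamma(i-1)}$, (12) yields $\phi_e\le\chi(\Pi\phi)_e$. The same holds on the reflected lines. Applying the comparison principle to $\sigma-\sigma_*(1-\gamma)\phi$, we conclude that
$$\frac{B^\infty_{12}}{B^\infty_{11}}\ge\sigma_*(1-\gamma)\int_0^{q^N}y^{-\gamma}dy=\sigma_*q^{N(1-\gamma)}.$$

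*Step 3: the load.* Testing with the function equal to $1$ at the path node $1$ and zero at the other nodes bounds $B^\infty_{22}$ independently of $N$. The interval $[-q^N,q^N]$ has weight at least $q^{-N}$, so (13) and Cauchy–Schwarz give $B^\infty_{11}\ge(1-\chi)q^{-2N}$.

Take $r=\lceil q^{2N}\rceil$. Then $B^\infty_{22}/(rB^\infty_{11})$ is bounded independently of $N$. Hence $B^\infty_{12}/(B^\infty_{11}+B^\infty_{22}/r)$ is at least a fixed positive multiple of $q^{N(1-\gamma)}$. This exceeds $r^\alpha$ for large $N$, because $1-\gamma>2\alpha$. Fix such an $N$, and then take $M$ large. □

## B. PROOF OF THE UPPER BOUNDS

Take two forecasts with multipliers as in Lemma 3.1, and put $\psi(t)=\Delta\pi(t)-\Delta c(t)\mathbf 1$. By that lemma,
$$\Delta v(t)=f(t)-A(t)\psi(t),\qquad f(t)=\Delta d(t)-\Delta c(t)A(t)\mathbf 1,\tag{14}$$
where each $A(t)$ is a convex combination of the $A_S$. It also gives
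$$\|f\|_p\le C\,\mathrm{err}_p,\qquad\mathrm{dev}_p\le C(\|\psi\|_p+\mathrm{err}_p).\tag{15}$$

For $1<p<\infty$, define
$$H_l(t)=\Delta x_l(t)\,\big(\Delta\mu_l(t+1)\big)^{\langle p-1\rangle},\qquad H=\sum_lH_l .$$
Then $H_l(0)=H_l(T)=0$. The normal cones in (5) are monotone, and $y\mapsto y^{\langle p-1\rangle}$ is increasing. The second inclusion in (5) therefore gives
$$H_l(t)\le\Delta x_l(t)\,\big(\Delta\mu_l(t)\big)^{\langle p-1\rangle}.\tag{16}$$
Together with the first inclusion, this yields
$$H_l(t)-H_l(t-1)\le\Delta v_l(t)\,\big(\Delta\mu_l(t)\big)^{\langle p-1\rangle}\le\Delta v_l(t)\,\psi_l(t)^{\langle p-1\rangle}.\tag{17}$$
If $|1-2/p|\le\gamma_\theta$, sum over $l$ and use (14), Lemma A.1 and Young's inequality:
$$H(t)-H(t-1)\le C\|f(t)\|_p^p-\delta\|\psi(t)\|_p^p.\tag{18}$$

*Proof of Theorem 3.1 i).*
For $|1-2/p|\le\gamma_\theta$, sum (18) over $t$ and apply (15). For $p>p_\theta$,
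$$\mathrm{dev}_p\le\mathrm{dev}_{p_\theta}\le C\,\mathrm{err}_{p_\theta}\le CT^{1/p_\theta-1/p}\,\mathrm{err}_p .$$
For $p<\bar p=2/(1+\gamma_\theta)$,
$$\mathrm{dev}_p\le CT^{1/p-1/\bar p}\,\mathrm{dev}_{\bar p}\le CT^{1/p-1/\bar p}\,\mathrm{err}_p.$$
In both cases the exponent is $\kappa$. □

*Proof of Proposition 3.1.*
Now $Q=0$ and $A(t)=L$. Sum (17) over $t$ for one node $l$. Hölder's inequality shows that the vector $u$ with entries $u_l=\|\psi_l\|_p$ satisfies $(Lu)_l\le\|f_l\|_p$. If $u_l=0$, this holds because $(Lu)_l\le0$. Since $W$ is nonnegative,
$$\|\psi_l\|_p\le\sum_hW_{lh}\|f_h\|_p .$$
The inequality extends to $p=1$ and $p=\infty$ by taking limits, and (15) completes the proof. □

*Proof of Theorem 3.2 i).*
Take $p=p_\theta$, $\vartheta=1-1/p$ and $z(t)=\delta\|\psi(t)\|_p^p$. By (18),
$$H(t)-H(t-1)\le\epsilon-z(t),\qquad\epsilon=C\,(\mathrm{err}_\infty)^p.\tag{19}$$
Say that battery $l$ *rises* at $t$ if $H_l(t)>H_l(t-1)$. In that case (17) implies $|\Delta\mu_l(t)|\le|\psi_l(t)|$. Using (16) and $|\Delta x_l|\le\beta_l$, we get
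$$H_l(t)\le Cz(t)^\vartheta,\qquad H_l(t-1)\ge-Cz(t)^\vartheta\qquad\text{if $l$ rises at $t$.}\tag{20}$$

The *increment* of an interval of slots $\{t_1,\dots,t_2\}$ is $H(t_2)-H(t_1-1)$. Let $\Omega_j$ be the largest increment of an interval, possibly empty, in which at most $j$ different batteries rise. Then $\Omega_0=0$. We claim that
$$\Omega_j\le\Omega_{j-1}+C(\Omega_{j-1}+\epsilon)^\vartheta.\tag{21}$$

Consider an interval whose set $J$ of rising batteries has exactly $j$ elements. Cut it from left to right into shortest blocks in which every member of $J$ rises. This is the arch factorization used for words in [12]. In the remainder at most $j-1$ batteries rise, so its increment is at most $\Omega_{j-1}$.

Let $t$ be a slot of a block. Deleting $t$ and the last slot of the block leaves at most two intervals, each with at most $j-1$ rising batteries. By (19), the increment of the block is at most $2\Omega_{j-1}+2\epsilon-z(t)$. Hence $z\le2(\Omega_{j-1}+\epsilon)$ throughout any block with a positive increment.

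If there is no such block, the whole increment is at most $\Omega_{j-1}$. Otherwise, consider the stretch from the first such block through the last one. The blocks outside this stretch contribute at most zero.

For $l\notin J$, $H_l$ is nonincreasing on the stretch. For $l\in J$, the first rise in the stretch occurs in its first block and the last rise occurs in its last block. Before the first rise and after the last one, $H_l$ is nonincreasing. By (20), $H_l$ therefore increases by at most $C(\Omega_{j-1}+\epsilon)^\vartheta$ over the stretch. Summing over $l$ proves (21).

Since $\epsilon\le C$, iterating (21) gives $\Omega_n+\epsilon\le C\epsilon^{\vartheta^n}$. Finally, (19) and $H(0)=H(T)=0$ imply
$$z(t)\le\epsilon+\big(H(t-1)-H(0)\big)+\big(H(T)-H(t)\big)\le\epsilon+2\Omega_n .$$
Thus $\|\psi\|_\infty\le C(\mathrm{err}_\infty)^{\vartheta^n}$, and (15) gives the result. □

## C. PROOF OF THE LOWER BOUNDS

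Fix $\alpha\in(0,1/p_\theta)$ and the parameters of Lemma 4.2. For an integer $D\ge1$, use the feeder with $D+1$ registers. It has $n=n_0+D$ batteries, where $n_0=2N+6$ does not depend on $D$.

**A tree of modules.** Choose integers $0=i_0<i_1<\dots<i_D$, and put
$$s_i=r^{i-i_j}\qquad\text{for }i_j\le i<i_{j+1}.$$
Build a rooted tree with all its leaves at depth $i_D$. The depths $i_1,\dots,i_{D-1}$ are *branching*: a vertex at such a depth $i$ has $rs_{i-1}$ children. Every other non-leaf vertex has one child. An edge from depth $i$ to depth $i+1$ has size $s_i$. At every vertex other than the root and the leaves, the sizes of the child edges then sum to $r$ times the size of the parent edge.

Give each branching depth its own register. Assign the two remaining registers to the other depths according to parity. Replace each edge by a module of its size, with the parent's register as output and the child's register as input. List the modules in depth-first order, each edge before the subtree below it.

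The *span* of a vertex runs from its first module through its last. For a non-branching vertex, it consists of at most two modules, whose other ends lie at adjacent depths. For a branching vertex, it consists of the parent edge and the subtree. In neither case does it contain a module incident to another vertex with the same register.

Reset a vertex's register at the end of its span, and reset all nodes at the final step. In the resulting pattern, the nonempty cells of the registers correspond exactly to the vertices of the tree.

**The response.** Let $f$ equal $\eta$ at the input register in the type 4 steps of the modules adjacent to leaves, and zero elsewhere. Eliminating all variables except the vertex values reduces (8) to
$$\frac12\sum_{\text{edges}}(\text{size})\,B(a_{\rm parent},a_{\rm child})-M s_{i_D-1}\,\eta\sum_{\text{leaves}}a_{\rm leaf}.$$
Give every vertex at depth $i$ the value $a_i$. Put $\iota_0=0$ and $\iota_i=B_{22}a_i-B_{12}a_{i-1}$ for $i\ge1$. The stationarity equations are
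$$B_{12}a_{i+1}=B_{11}a_i+\iota_i/r\quad(0\le i<i_D),\qquad M\eta=\iota_{i_D}.$$
Given $a_0>0$, they define $a_1,\dots,a_{i_D}$ and $\eta$. By strict convexity, they describe the minimizer of (8).

We claim that $a_i>0$ and $0\le\iota_i\le B_{22}a_i$. This holds for $i=0$. If it holds for $i$, then (10) gives
$$0<\frac{B_{11}}{B_{12}}\,a_i\le a_{i+1}\le r^{-\alpha}a_i .$$
The lower bound and $B_{11}B_{22}\ge B_{12}^2$ give $\iota_{i+1}\ge0$, while $\iota_{i+1}\le B_{22}a_{i+1}$ is immediate. Hence
$$a_i\le a_0r^{-\alpha i},\qquad0<\eta\le Ca_0r^{-\alpha i_D}.\tag{22}$$
Here $\eta\ne0$ because $f=0$ would force $\psi=0$.

At the first step, $f(1)=0$ and the root's register has the value $a_0$. By (6),
$$\|g(1)\|_\infty\ge C^{-1}a_0.\tag{23}$$

In a module from depth $i$ to depth $i+1$, the entries of $\psi$ and $g$ are fixed linear functions of $a_i$, $a_{i+1}$ and, next to a leaf, $\eta$. They are therefore bounded by $Ca_i$. A cell of a path node lies in one module. The cell of a vertex lies in its parent module and its child modules, and the latter have at most $r$ times the size of the former in total. The root's cell lies in one module of size $1$. It follows that (9) holds as soon as
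$$\max_{0\le i<i_D}s_ia_i\le\varepsilon_1,\tag{24}$$
for a constant $\varepsilon_1>0$ independent of $i_1,\dots,i_D$.

*Proof of Theorem 3.1 ii).*
Choose $\alpha\in(1/p_\theta-\varepsilon,1/p_\theta)$ and $D=1$. The pattern has between $r^{i_1-1}$ and $Cr^{i_1}$ steps. For large $T$, take the largest $i_1$ with $14\bar k\le T$, so that $r^{i_1}\ge T/C$. Choose $a_0$ small enough for (24).

Let $p>2$. Lemma 4.1, (22) and (23) give
$$\|\Delta v(1)\|_\infty\ge C^{-1}T^\alpha\eta,\qquad\mathrm{err}_p\le T^{1/p}\eta .$$
Since $\alpha-1/p>\kappa-\varepsilon$, the claim follows.

Let $p<2$, with conjugate exponent $p'$. For a fixed pattern, the map $f\mapsto\psi$ defined by (8) is linear and symmetric, so its $\ell^p$ and $\ell^{p'}$ operator norms agree. By (22), the latter is at least $C^{-1}T^{\alpha-1/p'}$, and $\alpha-1/p'>\kappa-\varepsilon>0$. Choose $f$ attaining the $\ell^p$ norm, scaled down so that (9) holds. By (6), $\|g\|_p\ge C^{-1}\|\psi\|_p-\|f\|_p$. Lemma 4.1 again gives the claim. □

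*Proof of Theorem 3.2 ii).*
Take $D=n-n_0$. For an integer $u\ge1$, set
$$a_0=\varepsilon_1r^{-u},\qquad i_{j+1}=\Big\lceil\frac{i_j+u}{1-\alpha}\Big\rceil\quad(0\le j<D).$$
If $i_j\le i<i_{j+1}$, then $(1-\alpha)i<i_j+u$. By (22),
$$s_ia_i\le\varepsilon_1r^{(1-\alpha)i-i_j-u}\le\varepsilon_1 .$$
Thus (24) holds and Lemma 4.1 applies.

The choice of $i_{j+1}$ also gives $u+\alpha i_{j+1}\ge(u+\alpha i_j)/(1-\alpha)$, and therefore $u+\alpha i_D\ge u(1-\alpha)^{-D}$. By (22) and (23),
$$0<\mathrm{err}_\infty=\eta\le Cr^{-u(1-\alpha)^{-D}},\qquad\|\Delta v(1)\|_\infty\ge C^{-1}r^{-u}.$$
Letting $u\to\infty$ proves ii).

Together with i), this shows that $(1-1/p_\theta)^n\le h_n\le(1-\alpha)^{n-n_0}$ for $n>n_0$. Take $n$th roots, let $n\to\infty$, and then let $\alpha\uparrow1/p_\theta$. □
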